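# On Dropout and the Best Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout lets a linear classifier put an arbitrarily large weight on one feature at a bounded cost, so it is thought to suit sources that have one outstanding feature. We ask what this guarantees. Suppose that $k$ binary features each predict the label with error at most $\eta$, that the other features are arbitrary, and that training keeps each feature with probability $p$. As $\eta\to0$, the worst-case error of the minimizer of the dropout criterion is:

- $\Theta(\eta)$ for the logistic loss when $kp\ge1$,
- asymptotic to $\left(\frac1{kp}-1\right)\frac{0.278\ldots}{\ln(1/\eta)}$ for the logistic loss when $kp<1$,
- $\Theta(\eta^{1/\varphi})$ for the best fixed convex potential when $kp<1$, where $\varphi$ is the golden ratio, and
- $\Theta(\eta^{2/3})$ when $kp<1$ and the potential may be chosen with knowledge of $\eta$.

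A single accurate feature always falls in the case $kp<1$. Thus no convex potential keeps dropout within a constant factor of the best single feature, whereas logistic regression without dropout stays within a factor of three.

## 1 Introduction

Dropout (Hinton et al., 2012) trains a model while deleting its features at random. Helmbold and Long (2015) proved that, in logistic regression, the resulting penalty stays bounded when one weight grows without limit. They read this as a bias toward classifiers dominated by one feature, and supported the reading with a source on which the bias pays off. That source has $n$ conditionally independent features. The first has error $\eta\le1/(2+e^{54\sqrt n})$, the others are weak, and dropout has error exactly $\eta$.

This paper asks whether the accurate feature is enough by itself. *If one feature has error $\eta$, how large can dropout's error be when nothing is assumed about the others?* The situation arises whenever the prediction of a good existing classifier is supplied to a linear model as one more input.

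Qualitatively, the intuition survives. At every fixed dropout probability, the error of dropout logistic regression tends to zero with $\eta$, uniformly over the number, scale and distribution of the other features. But the rate is only $1/\ln(1/\eta)$. At dropout probability $1/2$, a feature can be wrong once in a million examples while dropout is wrong on more than two percent of them.

The cause is simple. During training, a lone feature is either present at full strength or absent, while a large crowd of weak features always acts at about a fraction $p$ of its strength. At test time the whole crowd votes. There can therefore be examples on which the accurate feature wins nearly every training round in which it is present, and still loses at test time. With $k$ accurate features, training includes rounds in which one of them faces the thinned crowd alone. Those rounds are as demanding as the test precisely when $kp\ge1$, and we prove that this is a sharp threshold. At $p=1/2$, two accurate features guarantee error $O(\eta)$.

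Below the threshold, a loss with a heavier tail helps, because it keeps pushing the accurate feature's weight upward. A tail that is too heavy gives too much influence to examples that are already classified with a huge margin. For losses whose slope decays like $z^{-\beta}$, these two effects produce errors $\eta^{1/\beta}$ and $\eta^{\beta/(1+\beta)}$. They balance when $\beta^2=\beta+1$. Our main lower bound shows that no convex potential, however irregular, improves on this balance.

**Related previous work.** Wager et al. (2013) described dropout as a regularizer, and Helmbold and Long (2015) analyzed that regularizer exactly. The example above is Theorem 23 in the arXiv version of their paper, and is the closest earlier result that we know. Wager et al. (2014) proved that dropout improves generalization bounds under a Poisson topic model. Both guarantees rely on conditional independence, which we do not assume.

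Long and Servedio (2010) used sources with a few kinds of examples to defeat all convex potentials under label noise. Ben-David et al. (2012) ranked convex losses by the worst-case error of their minimizers, relative to the best margin error, and found the hinge loss essentially optimal. We take the class of losses and the style of construction from the first paper, and the form of the guarantee from the second. Neither concerns dropout. The losses that turn out to be optimal here are those of generalized distance-weighted discrimination (Marron et al., 2007; Wang and Zou, 2018).

For a logistic unit, the usual test-time rule computes the normalized geometric mean of the thinned models' predictions (Hinton et al., 2012; Baldi and Sadowski, 2013). Warde-Farley et al. (2014) studied this rule experimentally, and Ma et al. (2017) bounded its distance from the arithmetic mean. Our results imply that the two rules can have exponentially different errors at the exact minimizer of the dropout criterion.

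Section 2 sets up the problem. Sections 3 and 4 develop the tools for the upper and lower bounds. Section 5 applies them to the logistic loss, and Section 6 to the choice of loss. The longer proofs are in the appendices.

## 2 Preliminaries

A *source* $P$ is a finitely supported distribution on $\mathbf R^n\times\{-1,1\}$. Fix a dropout probability $q\in(0,1)$ and let $p=1-q$. Let $r_1,\dots,r_n\in\{0,1\}$ be independent of each other and of the example, with $\Pr(r_i=1)=p$. For a loss $\ell$, the *dropout criterion* is

$$J(\mathbf w)=\mathbf E\,\ell\big(y\,\mathbf w\cdot(\mathbf r\odot\mathbf x)\big),\tag{1}$$

where $\odot$ is the componentwise product. Dropout outputs $p\mathbf w$ for a minimizer $\mathbf w$ of $J$. The factor $p$ does not affect the error $\mathrm{er}_P(\mathbf w)=\Pr(y\,\mathbf w\cdot\mathbf x\le0)$. Like Helmbold and Long (2015), we study exact minimizers and leave sampling aside.

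**Definition 1** (Long and Servedio, 2010). A *convex potential* is a convex, nonincreasing, continuously differentiable function $\ell:\mathbf R\to\mathbf R$ with $\ell'(0)<0$ and $\lim_{z\to\infty}\ell(z)=0$.

We write $g=-\ell'$. This function is continuous, nonnegative and nonincreasing. It satisfies $g(0)>0$, and $zg(z)\le\ell(0)$ for $z\ge0$. The logistic loss $\ell_{\log}(z)=\ln(1+e^{-z})$ has $g(z)=1/(1+e^z)$.

**Definition 2.** Feature $i$ is *$\eta$-accurate* if $x_i\in\{-1,1\}$ and $\Pr(x_i\ne y)\le\eta$. Let $\mathcal E_k(\ell,\eta)$ be the supremum of $\mathrm{er}_P(\mathbf w)$ over all $n\ge k$, all sources $P$ whose first $k$ features are $\eta$-accurate, and all minimizers $\mathbf w$ of (1).

Sources with no minimizer are not counted. Rescaling a feature only rescales its weight (see Helmbold and Long, 2017), so accurate features with values $\pm\alpha$ are also covered.

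We write $z_+=\max(z,0)$, $z_-=\max(-z,0)$, and $\mathbf E[X;A]$ for the expectation of $X$ times the indicator of $A$. The letters $c$ and $C$ denote positive constants. They, and the constants hidden in asymptotic notation, depend only on $q$, $k$ and the parameter $\beta$ of Section 6.

Call an example *clean* if $x_1=\dots=x_k=y$. Table 1 lists the quantities that we attach to a source and a minimizer. Note that $\mathrm{er}_P(\mathbf w)\le\epsilon+k\eta$.

| Symbol | Meaning |
|---|---|
| $M=y\,\mathbf w\cdot(\mathbf r\odot\mathbf x)$ | margin during training |
| $K=r_1+\dots+r_k$ | number of accurate features kept |
| $W=w_1+\dots+w_k$ | total weight of the accurate features |
| $Z=\sum_{i>k}r_i\,y\,w_ix_i$ | contribution of the other features to $M$ |
| $\epsilon$ | probability that an example is clean and misclassified |
| $B=\mathbf E[g(M);K\ge1]$ | slope of the loss on rounds that keep an accurate feature |
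| $T=\mathbf E[M_+\,g(M)]$ | pressure to scale $\mathbf w$ up |

*Table 1: Notation.*

## 3 Properties of the dropout minimizer

We first record a standard application of the fourth moment method (Berger, 1997).

**Lemma 3.** For all reals $b_i$, the sum $X=\sum_i(r_i-p)b_i$ satisfies $\Pr(X\le0)\ge pq/4$.

**Proof:** Assume that some $b_i\neq0$. Expanding gives $\mathbf EX^4\le pq(\sum_i b_i^2)^2=(\mathbf EX^2)^2/(pq)$. By Hölder's inequality, $(\mathbf E|X|)^2\ge(\mathbf EX^2)^3/\mathbf EX^4\ge pq\,\mathbf EX^2$. Since $\mathbf EX=0$, we also have $(\mathbf E|X|)^2=4(\mathbf EX_-)^2\le4\Pr(X\le0)\,\mathbf EX^2$. ∎

The next lemma drives the upper bounds. Inequality (4) limits the error when $W$ is small, and (5) limits it when $W$ is large.

**Lemma 4.** Let $\rho=(1/k-p)_+$. For every convex potential, every source whose first $k$ features are $\eta$-accurate, and every minimizer of (1),

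$$T=\mathbf E[M_-\,g(M)]\le\ell(0),\tag{2}$$

$$B\le2\sum_{i\le k}\mathbf E[g(M);x_i\ne y],\tag{3}$$

$$\epsilon\,g(\rho W_+)\le CB,\tag{4}$$

$$\epsilon\,q^kp\,g(0)\,W\le T.\tag{5}$$

In particular, $B\le2k\eta$ if $g\le1$.

**Proof:** The equation $\mathbf w\cdot\nabla J(\mathbf w)=0$ says that $\mathbf E[Mg(M)]=0$, which gives (2). For $i\le k$, the equation $\partial J/\partial w_i=0$ says that

$$\mathbf E[r_i\,g(M);x_i=y]=\mathbf E[r_i\,g(M);x_i\ne y].\tag{6}$$

Since $B\le\sum_{i\le k}\mathbf E[r_i\,g(M)]$, this gives (3).

Now fix a clean, misclassified example. It has $W+\sum_{i>k}yw_ix_i\le0$, so $\mathbf E_{\mathbf r}Z\le-pW$. With probability $q^k$, independently of $Z$, we have $K=0$ and hence $M=Z$. The example therefore has $\mathbf E_{\mathbf r}[M_-g(M)]\ge q^kg(0)\,pW$, and (5) follows from (2).

For (4), define a set $S$ of accurate features as follows. If $W\le0$, let $S$ contain all of them. If $W>0$, let $S$ contain just one, of smallest weight. In both cases $\sum_{i\in S}w_i-pW\le\rho W_+$. By Lemma 3, with probability at least $\min(p,q)^k\,pq/4$, the accurate features kept are exactly $S$ and $Z\le-pW$. On that event, $K\ge1$ and $g(M)\ge g(\rho W_+)$. ∎

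When $kp\ge1$ we have $\rho=0$, so the value of $W$ is irrelevant.

**Theorem 5.** If $kp\ge1$, $g$ is bounded, and $0<\eta\le1/2$, then

$$\eta\le\mathcal E_k(\ell,\eta)\le C\,\frac{\sup g}{g(0)}\,\eta.$$

**Proof:** The upper bound follows from (3) and (4). For the lower bound, let the source consist of $k$ copies of one feature with error $\eta$. Then $J(\mathbf w)\to\infty$ as $\|\mathbf w\|\to\infty$, so a minimizer exists, and every weight vector has error at least $\eta$. ∎

## 4 A source that misleads dropout

From now on, assume that $kp<1$. Choose $t\in(kp,1)$ and let $\tau=1-t$.

Our source has $k$ identical accurate features and a large crowd of weak ones. We arrange for each accurate feature to receive weight about $a$. The crowd's contribution to the training margin concentrates near a value $u$ that depends on the type of the example. Up to normalization and a small perturbation, the types are these.

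| Type | $yx_1=\dots=yx_k$ | $u$ | Mass |
|---|---|---|---|
| bulk | $+1$ | $z$ | $1$ |
| victims | $+1$ | $-ta$ | $\epsilon$ |
| noise | $-1$ | at most $-s$ | less than $\eta$ |

When an accurate feature is kept, a victim has margin at least about $\tau a$, so it does little to raise $a$. Its margin at test time is about $ka-ta/p$, which is negative. Condition (7) below lets the noise hold $a$ down. Condition (8) lets the bulk hold the crowd's weight up.

**Lemma 6.** Let $\ell$ be a convex potential, $a>0$, $0\le s<z$, and $\epsilon,\eta\in(0,1]$. Suppose that

$$g(a+z)+\epsilon\,g(\tau a)<\eta\,g(-a-s),\tag{7}$$

$$\epsilon\,\big(ta\,\mathbf E\,g(Ka-ta)+s\,g(\tau a)\big)<q^k(z-s)\,g(z).\tag{8}$$

Then $\mathcal E_k(\ell,\eta)\ge\epsilon/(1+\epsilon+\eta)$.

Lemma 6 is proved in Appendix A. All features in its sources are $\pm1$-valued. If there are several minimizers, the bound applies to the one of least Euclidean norm.

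We can now say exactly which losses give a guarantee that vanishes with $\eta$.

**Theorem 7.** Let $kp<1$. Then $\mathcal E_k(\ell,\eta)\to0$ as $\eta\to0$ if and only if the convex potential $\ell$ is strictly decreasing.

**Proof:** Suppose that $g>0$ everywhere. By (2) and (3), $B\le2k\big(\eta\,g(-s)+\ell(0)/s\big)$ for every $s>0$. So $B\to0$ uniformly over sources. For any $A>0$, either $W\le A$ and (4) gives $\epsilon\le CB/g(A)$, or $W>A$ and (5) gives $\epsilon\le C\ell(0)/(g(0)A)$. Let $\eta\to0$ and then $A\to\infty$.

If $g$ vanishes somewhere, take $a$ with $g(\tau a)=0$, take $z>0$ with $g(z)>0$, and let $s=0$. Then (8) holds for some fixed $\epsilon>0$, and (7) holds for every $\eta>0$. ∎

For example, the squared hinge loss can have constant error however small $\eta$ is.

## 5 The logistic loss

Let $\omega=\max_z z/(1+e^z)=0.2784\ldots$

**Theorem 8.** If $kp<1$, then

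$$\lim_{\eta\to0}\ \mathcal E_k(\ell_{\log},\eta)\,\ln(1/\eta)=\Big(\frac1{kp}-1\Big)\,\omega.$$

The constant reaches zero exactly at the threshold of Theorem 5. For a numerical instance, let $k=1$ and $q=1/2$. Lemma 6 applies with $t=0.51$, $a=22$, $z=1.28$, $s=0$, $\epsilon=0.024$ and $\eta=10^{-6}$. It gives $\mathcal E_1(\ell_{\log},10^{-6})>0.023$.

For a fixed number of features, we can find the exact worst-case ratio between dropout's error and that of the best binary feature.

**Theorem 9.** Let $n\ge2$. If a source on $\mathbf R^n$ has an $\eta$-accurate feature, then every minimizer of (1) for the logistic loss satisfies

$$\mathrm{er}_P(\mathbf w)\le\Big(1+\frac2{p^{\,n-1}}\Big)\eta.$$

The factor cannot be reduced for any $n$ or $p$. Moreover, there are sources on $\mathbf R^n$ with $\eta=e^{-\Omega(n)}$ and $\mathrm{er}_P(\mathbf w)=\Omega(1/n)$.

So order $\ln(1/\eta)$ real-valued features are necessary and sufficient for an error of order $1/\ln(1/\eta)$. Theorems 8 and 9 are proved in Appendices B and C.

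Two nearby algorithms avoid this behavior.

**Proposition 10.** Suppose that the first feature is $\eta$-accurate.

(a) Every minimizer of the expected logistic loss without dropout has error at most $3\eta$.

(b) Let $p>1/2$ and let $\mathbf w$ minimize (1) for the logistic loss. The classifier that compares $\mathbf E_{\mathbf r}\big[1/(1+e^{-\mathbf w\cdot(\mathbf r\odot\mathbf x)})\big]$ with $1/2$ has error at most $\big(1+\frac{2p}{2p-1}\big)\eta$.

**Proof:** By (6), $\mathbf E[g(M);x_1=y\mid r_1=1]\le\eta$. If the classifier in (b) errs on an example, then $\mathbf E_{\mathbf r}\,g(M)\ge1/2$ there, so $\mathbf E_{\mathbf r}[g(M)\mid r_1=1]\ge(2p-1)/(2p)$. Markov's inequality gives (b). The same argument with $p=1$ gives (a). ∎

### Discussion

When $1/2<p<1$, the same weights can have error $O(\eta)$ under arithmetic averaging and error $\Omega(1/\ln(1/\eta))$ under the usual test-time rule. Dropout does give the accurate feature a large weight on these sources, as the bounded penalty suggests. That weight is large enough for the rounds seen in training, but too small once all the other features are restored.

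## 6 The best convex potential

For $\beta>1$, let

$$\ell_\beta(z)=\begin{cases}\dfrac{\beta}{\beta-1}-z&\text{if }z\le1,\\[2mm]\dfrac{z^{1-\beta}}{\beta-1}&\text{if }z\ge1,\end{cases}$$

so that $g(z)=\max(z,1)^{-\beta}$. Up to rescaling, these are the generalized distance-weighted discrimination losses, and $\beta=2$ is the original one.

**Theorem 11.** If $kp<1$ and $1<\beta\le2$, then

$$\mathcal E_k(\ell_\beta,\eta)=\Theta\big(\eta^{1/\beta}+\eta^{\beta/(1+\beta)}\big).$$

The best choice is $\beta=\varphi=(1+\sqrt5)/2$, which gives $\Theta(\eta^{1/\varphi})=\Theta(\eta^{0.618\ldots})$. This rate is optimal among all convex potentials.

**Theorem 12.** If $kp<1$, then every convex potential $\ell$ satisfies

$$\limsup_{\eta\to0}\ \frac{\mathcal E_k(\ell,\eta)}{\eta^{1/\varphi}}>0.$$

The proof shows that a potential which does too well at one value of $\eta$ must pay for it at another. A learner who knows $\eta$ can avoid this conflict, but gains only a little.

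**Theorem 13.** If $kp<1$, then for all $0<\eta\le1/8$,

$$c\,\eta^{2/3}\le\inf_\ell\ \mathcal E_k(\ell,\eta)\le C\,\eta^{2/3},$$

where the infimum is over convex potentials. The upper bound holds for the potential with $g(z)=\big(1/\max(z,1)-\eta^{2/3}\big)_+$.

Theorems 11, 12 and 13 are proved in Appendices D, E and F.

## 7 Conclusions

We have determined what accurate features guarantee for dropout when the remaining features are unrestricted.

1. With at least $1/p$ of them, dropout logistic regression is within a constant factor of their error.
2. With fewer, its worst-case error decreases only logarithmically.
3. Changing the loss improves this to the exponent $1/\varphi$, or to $2/3$ if $\eta$ is known, and no further.

These are worst-case statements about exact minimizers at a fixed dropout probability. They do not say how often the effect occurs on real data. We have also not determined the best constants in Section 6, or how many features its lower bounds require.

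## A Proof of Lemma 6

> **Lemma 6.** If (7) and (8) hold, then $\mathcal E_k(\ell,\eta)\ge\epsilon/(1+\epsilon+\eta)$.

A *type* is a pair $(\sigma,u)\in\{-1,1\}\times\mathbf R$. We construct a finite measure $\mu$ on types such that

$$F(a',b')=\int\mathbf E\,\ell(\sigma Ka'+b'u)\,d\mu(\sigma,u)$$

has the unique minimizer $(a,1)$. We then realize $F$, up to normalization, as a limit of dropout criteria.

**Making the gradient vanish.** Define

$$V(\sigma,u)=\Big(\frac{\sigma}{kp}\,\mathbf E[K\,g(\sigma Ka+u)],\ \ u\,\mathbf E\,g(\sigma Ka+u)\Big).$$

Then $\nabla F(a,1)=0$ if and only if $\int V\,d\mu=0$. We will use Chebyshev's association inequality: $\mathbf E[Kf(K)]\le kp\,\mathbf Ef(K)$ for nonincreasing $f$, and the reverse holds for nondecreasing $f$.

Put mass $1$ on $(1,z)$ and mass $\epsilon$ on $(1,-ta)$. Let $(U_1,U_2)$ be the integral of $V$ so far. By (7),

$$0\le U_1\le g(a+z)+\epsilon\,g(\tau a)<\eta\,g(-a-s).$$

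By the association inequality, the bound $\mathbf E\,g(Ka+z)\ge q^kg(z)$, and (8),

$$U_2-sU_1\ge(z-s)\,\mathbf E\,g(Ka+z)-\epsilon\big(ta\,\mathbf E\,g(Ka-ta)+s\,g(\tau a)\big)>0.$$

Since $\ell$ is not affine on $(0,\infty)$, there is a $\zeta>0$ such that $\ell$ is not affine on any neighborhood of $\zeta$. Spread a further mass $\gamma>0$ uniformly over $\{1\}\times[-a,\zeta+1]$, and update $(U_1,U_2)$. This makes $U_1$ positive, because $g$ is positive near $0$. For small enough $\gamma$,

$$U_2/U_1>s\qquad\text{and}\qquad\gamma+U_1/g(-a-s)<\eta.$$

For $s'\ge s$, consider the vector

$$-V(-1,-s')=\Big(\frac1{kp}\,\mathbf E[K\,g(-Ka-s')],\ \ s'\,\mathbf E\,g(-Ka-s')\Big).$$

Its first coordinate is at least $g(-a-s)$. The ratio of its second coordinate to its first is at most $s'$, by association, and at least $ps'$, because $K\le k$. This ratio is thus below $U_2/U_1$ at $s'=s$, and above $U_2/U_1$ at some large $s'=s_1$.

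It follows that $(U_1,U_2)$ is a positive combination of $-V(-1,-s)$ and $-V(-1,-s_1)$. Comparing first coordinates shows that the two coefficients sum to at most $U_1/g(-a-s)$. Use them as the masses of $(-1,-s)$ and $(-1,-s_1)$.

This completes $\mu$. It satisfies $\int V\,d\mu=0$, its total mass $|\mu|$ lies between $1$ and $1+\epsilon+\eta$, and it gives mass less than $\eta$ to $\sigma=-1$.

**Uniqueness.** Let $\Delta(\xi',\xi)=\ell(\xi')-\ell(\xi)+g(\xi)(\xi'-\xi)$. This is nonnegative, and it is positive when $\zeta$ lies strictly between $\xi$ and $\xi'$. Since $\nabla F(a,1)=0$,

$$F(a',b')-F(a,1)=\int\mathbf E\,\Delta(\sigma Ka'+b'u,\ \sigma Ka+u)\,d\mu.$$

If $b'\ne1$, the term with $\sigma=1$ and $K=0$ is positive for all $u$ in a short interval with endpoint $\zeta$. If $b'=1$ and $a'\ne a$, the term with $\sigma=1$ and $K=1$ is positive for all $u$ in a short interval with endpoint $\zeta-a$. Both intervals have positive mass. So $(a,1)$ is the unique minimizer of $F$.

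**The source.** Choose $R$ larger than every $|u|$ in the support of $\mu$. Draw $y$ uniformly, and independently draw $(\sigma,u)$ from $\mu/|\mu|$. Set $x_1=\dots=x_k=\sigma y$. These features are $\eta$-accurate. Add $N$ features with values $\pm1$ that are independent given $(y,\sigma,u)$, each with conditional mean $yu/R$.

Consider the weight vector whose first $k$ entries are $a'$ and whose other entries are $b'R/(pN)$. Let $F_N(a',b')$ be its criterion value. Its training margin is $\sigma Ka'+b'Z_N$, where

$$Z_N=\frac R{pN}\sum_{i>k}r_i\,y\,x_i.$$

We have $|Z_N|\le R/p$, and $Z_N-u\to0$ in probability. So $F_N\to F/|\mu|$ pointwise.

Pointwise convergence of finite convex functions on $\mathbf R^2$ is uniform on compact sets (Rockafellar, 1970, Theorem 10.8). On any circle centered at $(a,1)$, the function $F_N$ therefore eventually exceeds $F_N(a,1)$. Hence $F_N$ has minimizers for large $N$, and they all converge to $(a,1)$.

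The criterion $J$ is convex and invariant under permutations within each of the two groups of features. So the minimizers of $F_N$ give minimizers of $J$, and the least-norm minimizer of $J$ is among them.

For these weight vectors, $y\,\mathbf w\cdot\mathbf x-(\sigma ka+u/p)\to0$ in probability. On the type $(1,-ta)$, the limiting margin is $(k-t/p)a<0$. The limit inferior of the error is thus at least $\epsilon/|\mu|$. ∎

## B Proof of Theorem 8

> **Theorem 8.** If $kp<1$, then $\mathcal E_k(\ell_{\log},\eta)\ln(1/\eta)\to(1/(kp)-1)\,\omega$.

Write $L=\ln(1/\eta)$.

**Upper bound.** For $z\ge0$ we have $zg(z)\le ze^{-z/2}\sqrt{g(z)}\le\sqrt{g(z)}$. Splitting according to whether $K=0$, and using Jensen's inequality,

$$T\le q^k\omega+\sqrt B\le q^k\omega+\sqrt{2k\eta}.$$

For all $z$ we have $z_-\,g(z)=z_-(1-g(z_-))\ge z_--\omega$. Using this in the proof of (5) gives

$$\epsilon\,q^k(pW-\omega)\le T.$$

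We may assume that $\epsilon\ge L^{-2}$, since otherwise the error is $o(1/L)$. Then (4) gives $g(\rho W_+)\le C\eta L^2$, so $\rho W\ge L-O(\ln L)$. Combining the three inequalities,

$$\epsilon\le(1+o(1))\,\frac{\rho\,\omega}{p\,L},$$

uniformly over sources. Finally, $\rho/p=1/(kp)-1$ and $k\eta=o(1/L)$.

**Lower bound.** Fix $t\in(kp,1)$ and $0<\omega'<\omega$. Choose $z$ with $zg(z)=\omega$, and let $s=0$, $a=L/\tau$ and $\epsilon=\omega'/(ta)$.

The left side of (7) is at most $\eta^{1/\tau}+\epsilon\eta=o(\eta)$, and its right side is at least $\eta/2$. The left side of (8) is at most $\omega'(q^k+\eta)$, and its right side is $q^k\omega$. So Lemma 6 applies for small $\eta$, and

$$\liminf_{\eta\to0}\ L\,\mathcal E_k(\ell_{\log},\eta)\ge\omega'(1-t)/t.$$

Let $t\downarrow kp$ and $\omega'\uparrow\omega$. ∎

## C Proof of Theorem 9

> **Theorem 9.** With $n$ features, the error is at most $(1+2/p^{n-1})\eta$, and this factor is optimal. Error $\Omega(1/n)$ is possible with $\eta=e^{-\Omega(n)}$.

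Let the first feature be the accurate one. By (6), $\mathbf E[g(M);x_1=y\mid r_1=1]\le\eta$. Given $r_1=1$, nothing is dropped with probability $p^{n-1}$, and then $g(M)\ge1/2$ on every misclassified example. So the clean, misclassified examples have probability at most $2\eta/p^{n-1}$. This proves the upper bound.

For the lower bounds, let $d=n-1$, $b\ge2$ and $a=db-1/b$. Give label $1$ to the three points

$$(1,1/d,\dots,1/d),\qquad(1,-b,\dots,-b),\qquad(-1,0,\dots,0),$$

with probabilities proportional to $1$, $\epsilon$ and $m$. With $D=r_2+\dots+r_n$, define $\epsilon$ and $m$ by

$$\mathbf E\big[(D/d)\,g(r_1a+D/d)\big]=\epsilon\,b\,\mathbf E\big[D\,g(r_1a-bD)\big],$$

$$\mathbf E\,g(a+D/d)+\epsilon\,\mathbf E\,g(a-bD)=m\,g(-a).$$

By symmetry among the last $d$ features, these equations say that $\nabla J$ vanishes at $\mathbf w=(a,1,\dots,1)$. So $\mathbf w$ is a minimizer. It misclassifies the second and third points, while the first feature errs only on the third.

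In the first equation, the left side lies in $[pq\,g(1),\,p]$ and the expectation on the right lies in $[dpq/2,\,dp]$. Hence $\epsilon=\Theta(1/(bd))$.

First fix $d$ and let $b\to\infty$. Then $\mathbf E\,g(a+D/d)\le e^{-a}=o(\epsilon)$, $\mathbf E\,g(a-bD)\to p^d/2$, and $g(-a)\to1$. The ratio of the two errors, $(\epsilon+m)/m$, therefore tends to $1+2/p^d$.

Next fix $b=2$ and let $d\to\infty$. Then $\epsilon=\Theta(1/d)$, and $g(z)\le e^{-z}$ gives

$$m\le2e^{-a}+2\epsilon\,e^{1/2}(p+qe^{-2})^d=e^{-\Omega(d)}.\qquad∎$$

## D Proof of Theorem 11

> **Theorem 11.** If $kp<1$ and $1<\beta\le2$, then $\mathcal E_k(\ell_\beta,\eta)=\Theta(\eta^{1/\beta}+\eta^{\beta/(1+\beta)})$.

We first derive two general lower bounds from Lemma 6. Here and in Appendices E and F, fix $t=(1+kp)/2$ and write $\Gamma(v)=g(-tv)$. On $[0,\infty)$, the function $\Gamma$ is positive and nondecreasing. The ratio $3g(v)/\Gamma(v)$ is continuous, equals $3$ at $v=0$, and tends to $0$. So it takes every value in $(0,1]$.

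**Lemma 14.** Let $\ell$ be any convex potential, and suppose that $\eta=3g(v)/\Gamma(v)\in(0,1]$ with $v>0$. Let $c_0=q^k\tau/9$. For all $z,a>0$,

$$\mathcal E_k(\ell,\eta)\ge c_0\min\Big\{\sqrt\eta,\ \frac{z\,g(z)}{v\,\Gamma(v)}\Big\},\tag{9}$$

$$\mathcal E_k(\ell,\eta)\ge c_0\min\Big\{1,\ \frac{g(v)}{g(\tau a)},\ \frac{v\,g(v)}{a\,\Gamma(a)}\Big\}.\tag{10}$$

A zero denominator makes the corresponding term infinite.

**Proof:** In each case let $\epsilon$ be three times the right side, which we may assume is positive. It suffices to verify (7) and (8). Throughout, we use $ta\,\mathbf E\,g(Ka-ta)\le a\,\Gamma(a)$.

For (10), apply Lemma 6 with $z=v$ and $s=tv$. The left side of (7) is at most $2g(v)<\eta\,\Gamma(v)\le\eta\,g(-a-s)$. The left side of (8) is at most $6c_0\,v\,g(v)<q^k\tau\,v\,g(v)$, as required.

For (9), take $s=0$. Suppose first that $\epsilon\,g(\tau v)\le g(v)$, and take $a=v$. The left side of (7) is at most $2g(v)<\eta\,\Gamma(v)\le\eta\,g(-v)$. The left side of (8) is at most $3c_0\,z\,g(z)<q^kz\,g(z)$.

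Suppose instead that $\epsilon\,g(\tau v)>g(v)=\eta\,\Gamma(v)/3$. By continuity there is an $a>v$ with $\epsilon\,g(\tau a)=\eta\,\Gamma(a)/3$. Use this $a$, and replace $z$ by $\tau a$. The left side of (7) is at most $g(v)+\eta\,\Gamma(a)/3\le2\eta\,\Gamma(a)/3<\eta\,g(-a)$. The left side of (8) is at most

$$\epsilon\,a\,\Gamma(a)=\frac{3\epsilon^2}{\eta}\,a\,g(\tau a)\le27c_0^2\,a\,g(\tau a)<q^k\tau\,a\,g(\tau a).\qquad∎$$

**Lower bound in Theorem 11.** For $\ell_\beta$ we have $\Gamma=1$ and $v=(3/\eta)^{1/\beta}$. Taking $z=1$ in (9) gives $\Omega(\eta^{1/\beta})$, because $\beta\le2$. Taking $a=v^{1/(1+\beta)}/\tau$ in (10) gives $\Omega(v^{-\beta^2/(1+\beta)})=\Omega(\eta^{\beta/(1+\beta)})$.

**Upper bound in Theorem 11.** Write $h(z)=z_+\,g(z)$. For any potential with $g\le1$ and $h\le1$,

$$T\le\mathbf E[h(M);K\ge1]+k\eta+\mathbf E[h(Z);\text{clean}],\qquad\mathbf E[g(W+Z);\text{clean}]\le B/p^k\le C\eta.\tag{11}$$

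The first inequality holds because $M=Z$ when $K=0$. The second holds because $M=W+Z$ on clean examples when $K=k$.

If $W\le1$, then (4) gives $\epsilon\le C\eta$. So assume that $W>1$. For $\ell_\beta$ we have $h\le g^{1-1/\beta}\le1$. We bound the contributions to $T$ in turn.

- By Jensen's inequality, $\mathbf E[h(M);K\ge1]\le B^{1-1/\beta}\le C\eta^{1-1/\beta}$.
- If $Z>W$, then $g(Z)\le2^\beta g(W+Z)$. So (11) and Jensen's inequality give $\mathbf E[h(Z);\text{clean},Z>W]\le C\eta^{1-1/\beta}$.
- If $Z\le W$, then $g(W+Z)\ge(2W)^{-\beta}$. So (11) gives $\Pr(\text{clean},Z\le W)\le\min\{1,C\eta W^\beta\}\le C\eta^{1/\beta}W$.

Now (5) and (4) give, respectively,

$$\epsilon\le C\big(\eta^{1/\beta}+\eta^{1-1/\beta}/W\big)\qquad\text{and}\qquad\epsilon\le C\eta W^\beta.$$

Use the first when $W\ge\eta^{-1/(\beta(1+\beta))}$, and the second otherwise. In both cases $\epsilon\le C(\eta^{1/\beta}+\eta^{\beta/(1+\beta)})$. ∎

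## E Proof of Theorem 12

> **Theorem 12.** If $kp<1$, then no convex potential has $\mathcal E_k(\ell,\eta)=o(\eta^{1/\varphi})$.

Suppose that $\ell$ does. By Theorem 7, $g$ is positive everywhere. Multiplying $\ell$ by a constant, we may assume that $g(0)=1$, so that $\Gamma\ge1$ on $[0,\infty)$. Define

$$\Phi(v)=v^\varphi\,g(v)\,\Gamma(v)^\varphi.$$

We show that (9) forces $\Phi/\Gamma$ to tend to infinity, while (10) keeps it bounded along a sequence.

**The consequence of (9).** Take $z=1$ and let $v\to\infty$. Since $1/\varphi>1/2$, our assumption rules out the term $\sqrt\eta$ as the minimum for large $v$. Therefore

$$\frac1{v\,\Gamma(v)}=o\Big(\big(g(v)/\Gamma(v)\big)^{1/\varphi}\Big).$$

Raising this to the power $\varphi$ gives

$$\Phi(v)/\Gamma(v)\to\infty.\tag{12}$$

**The consequence of (10).** Let $m(a)=a\,\Gamma(a)/g(\tau a)$, and consider $v\in[\tau^2m(a),\,m(a)]$. For large $a$ we have $g(\tau a)\le\tau^3$, and hence $m(a)\ge a/\tau^3$ and $v\ge a$. The minimum in (10) is then at least $\tau^2g(v)/g(\tau a)$. So, as $a\to\infty$, uniformly in $v$,

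$$\frac{g(v)}{g(\tau a)}=o\Big(\big(g(v)/\Gamma(v)\big)^{1/\varphi}\Big).$$

Since $1-1/\varphi=1/\varphi^2$, rearranging and raising to the power $\varphi^2$ gives

$$g(v)\,\Gamma(v)^\varphi=o\big(g(\tau a)^{\varphi^2}\big).$$

Multiply by $v^\varphi\le m(a)^\varphi$ and use $\varphi^2-\varphi=1$. This gives $\Phi(v)=o\big(a^\varphi\,\Gamma(a)^\varphi\,g(\tau a)\big)$. Define

$$\Psi(a)=\tau^\varphi a^\varphi\,\Gamma(a)^\varphi\,g(\tau a)=\Phi(\tau a)\Big(\frac{\Gamma(a)}{\Gamma(\tau a)}\Big)^{\varphi}.$$

We have shown that there is an $a_0>0$ such that, for all $a\ge a_0$,

$$m(a)\ge a/\tau^3\qquad\text{and}\qquad\Phi(v)\le\Psi(a)\ \text{ for all }v\in[\tau^2m(a),\,m(a)].\tag{13}$$

**Iteration.** Given $a_j$, put $m_j=m(a_j)$. Let $a_{j+1}$ be whichever of $m_j$ and $\tau m_j$ has the smaller value of $\Gamma(a)/\Gamma(\tau a)$. By (13), $a_{j+1}\ge a_j/\tau^2$, so $a_j$ and $m_j$ tend to infinity. Also,

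$$\tau^2m_{j+1}\ge a_{j+1}/\tau\ge m_j.$$

The two candidate ratios are both at least $1$, and their product is $\Gamma(m_j)/\Gamma(\tau^2m_j)$. Since $\varphi<2$, the smaller one raised to the power $\varphi$ is at most this product. Moreover $\tau a_{j+1}\in[\tau^2m_j,m_j]$, so (13) gives $\Phi(\tau a_{j+1})\le\Psi(a_j)$. Together these yield

$$\Psi(a_{j+1})\le\Psi(a_j)\,\frac{\Gamma(m_j)}{\Gamma(\tau^2m_j)}.$$

Because $\Gamma(\tau^2m_{j+1})\ge\Gamma(m_j)$ and $\Gamma\ge1$, these inequalities telescope to $\Psi(a_{j+1})\le\Psi(a_0)\,\Gamma(m_j)$. A final use of (13) gives

$$\Phi(m_{j+1})\le\Psi(a_{j+1})\le\Psi(a_0)\,\Gamma(m_{j+1})$$

for every $j$. This contradicts (12). ∎

## F Proof of Theorem 13

> **Theorem 13.** If $kp<1$ and $0<\eta\le1/8$, then $c\,\eta^{2/3}\le\inf_\ell\mathcal E_k(\ell,\eta)\le C\eta^{2/3}$.

**Lower bound.** Let $\ell$ be any convex potential. Choose $v>0$ with $3g(v)/\Gamma(v)=\eta$, and let $a=\eta^{1/3}v$. Since $\Gamma(a)\le\Gamma(v)$,

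$$\frac{v\,g(v)}{a\,\Gamma(a)}\ge\frac{\eta^{2/3}}3.$$

If $g(\tau a)\le\eta^{-2/3}g(v)$, then (10) gives $\mathcal E_k(\ell,\eta)\ge c_0\,\eta^{2/3}/3$. Otherwise take $z=\tau a$, so that

$$\frac{z\,g(z)}{v\,\Gamma(v)}\ge\tau\,\eta^{1/3}\cdot\eta^{-2/3}\cdot\frac\eta3=\frac{\tau\,\eta^{2/3}}3.$$

Then (9) gives $\mathcal E_k(\ell,\eta)\ge c_0\,\tau\,\eta^{2/3}/3$. Neither constant depends on $\ell$.

**Upper bound.** Let $\delta=\eta^{2/3}\le1/4$, let $g(z)=(1/\max(z,1)-\delta)_+$, and let $\ell(z)=\int_z^\infty g$. This is a convex potential with $g\le1$ and $g(0)\ge3/4$. The function $h(z)=z_+g(z)$ is at most $1$. It is also at most $g(z)/\delta$, because $g$ vanishes beyond $1/\delta$.

If $W\le\eta^{-1/3}$, then $g(\rho W_+)\ge\eta^{1/3}-\eta^{2/3}\ge\eta^{1/3}/2$. So (4) gives $\epsilon\le C\eta^{2/3}$.

Now suppose that $W>\eta^{-1/3}$. For $Z\ge0$,

$$h(Z)\le(1-\delta Z)_+\le\big(1-\delta(W+Z)\big)_++\delta W=h(W+Z)+\delta W\le\frac{g(W+Z)}{\delta}+\delta W.$$

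For $Z<0$ the final bound is trivial. By (11), $T\le C\eta/\delta+\delta W$. Then (5) gives

$$\epsilon\le C\big(\eta^{1/3}/W+\eta^{2/3}\big)\le C\eta^{2/3}.$$

Adding $k\eta$ for the examples that are not clean completes the proof. ∎
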